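\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inangle}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{\bf A Pigeonhole Proof of the Approximation Guarantee\\ for Fair DPP Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) conditioned on group quotas give data summaries that are both diverse and fair.
Celis, Keswani, Straszak, Deshpande, Kathuria and Vishnoi proposed a fast approximate sampler for them.
They proved that, on $\beta$-balanced data with quotas $k_1,\dots,k_p$ summing to $k$, it inflates the probability of any set by a factor of at most $k_1!\cdots k_p!\,\beta^{2k}$.
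Their proof uses the Eckart--Young theorem, a spectral formula for the normalizing constant of a DPP, an inequality for products of tail sums, and a separate rank argument.
We replace these four steps with one: we count the minors of the data matrix by columns, and note that any $j+1$ columns include one beyond the first $j$.
This gives the full theorem, with the same constant, even when the order of the groups is chosen adaptively.
Singular values are used only to read the hypothesis.
For a single group, where the result is the $k!$ bound of Deshpande and Vempala, they are not needed at all.
\end{abstract}

\section{Introduction}

A summary of a large dataset should be {\em diverse}, and when the data describe people it should also be {\em fair}, giving each group a prescribed number of places.
Celis et al.\ \cite{CKS18} meet both goals with a {\em partition DPP}, which chooses among the sets that meet the quotas with probability proportional to the squared volume spanned by their feature vectors.
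Exact sampling from this distribution is hard in general \cite{CDKSV17}, so they propose a greedy procedure called Sample and Project.
Their main theorem \cite[Theorem 3.2]{CKS18} bounds the factor by which it can overweight any set, assuming that the singular values of each group are comparable to those of the whole dataset.

The difficulty is to bound from below the total weight from which the algorithm draws in each round.
This weight is the sum of the squared distances from the vectors of one group to the span $H$ of the vectors already chosen.
The original proof replaces $H$ by the best subspace of the same dimension, which turns the weight into a tail sum of squared singular values.
It then has to get from these tail sums back to determinants.

In this paper we show that the detour is unnecessary.
The normalizing constant $Z_j$ of the DPP on $j$-element sets is the sum of the squared $j\times j$ minors of the data matrix.
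It can therefore be computed from the columns, in any orthonormal coordinates.
Choose coordinates whose first $j$ axes span $H$.
Any $j+1$ columns include one beyond the first $j$, and the squared lengths of those later columns add up to the total squared distance from the data to $H$.
Hence this total is at least $Z_{j+1}/Z_j$.
Restricting to one group costs a factor $\beta^2$, and the ratios telescope over the rounds.

The theorem is stated and proved in Section~\ref{sec:guarantee}, and Section~\ref{sec:comparison} compares the two proofs.
The only results we quote are the Cauchy--Binet formula and the existence of orthonormal singular vectors.

\subsection{Related Work}

The case of one group is due to Deshpande and Vempala \cite[Proposition 1]{DV06}, and the proof in \cite{CKS18} extends theirs.
We know of no other proof of the theorem for several groups.
From these two papers we keep the plan of bounding the probability of one run, using the base-times-height formula, and then counting runs.
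The same expansion of the probability of a run appears in recent work on randomly pivoted Cholesky.
Epperly \cite{Epp26} combines it with elementary symmetric polynomials of the eigenvalues to obtain error bounds, and Grigori and Xue \cite{GX26} use it to write down the exact law of the pivots.

The closest precedent for our key step is the analysis of volume sampling by Deshpande, Rademacher, Vempala and Wang \cite{DRVW06}, later extended by Guruswami and Sinop \cite{GS12}.
In \cite{DRVW06}, the ratio $Z_{j+1}/Z_j$ is bounded by splitting off the last factor from each product of $j+1$ squared singular values.
That bound and the Eckart--Young theorem imply our Lemma~\ref{lem:growth}, so we do not claim the inequality itself as new.
Our contribution is to apply the splitting to the columns in a basis adapted to the sampler's own subspace, which proves the inequality directly, and to use it one round at a time.
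The symmetry between rows and columns is classical, and is used for computation in \cite{DR10,GS12}.
Deshpande and Varadarajan \cite{DV07} also relate volumes to distances from a subspace without using singular values.
Their argument handles general powers of the distance, at the price of larger constants.

\section{The Model}

We use the setting of \cite{CKS18}.
Each element $x$ of an $m$-element set $X$ has a feature vector $v_x\in\R^n$, and these vectors are the rows of $V\in\R^{m\times n}$.
The rows indexed by $S\subseteq X$ form the matrix $V_S$.

\begin{definition}{\bf (Geometric Diversity)}
For $S\subseteq X$, let $G(S):=\det(V_SV_S^\top)$, with $G(\emptyset)=1$.
For $j\ge 0$, let $Z_j:=\sum_{|S|=j}G(S)$.
\end{definition}

\noindent
Fairness is specified by a partition $X=X_1\cup\dots\cup X_p$ and quotas $k_1,\dots,k_p$.
Write
\[
k:=k_1+\dots+k_p,\qquad \cB:=\{S\subseteq X: |S\cap X_i|=k_i\text{ for all }i\}.
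\]

\begin{definition}{\bf ($P$-DPP)}
The partition DPP gives each $S\in\cB$ the probability $q^\star_S:=G(S)/\sum_{T\in\cB}G(T)$.
\end{definition}

\noindent
For $q^\star$ to be defined, some $T\in\cB$ must have $G(T)>0$, and we assume this throughout.
The $k$ vectors of such a set are linearly independent, so $k\le n$ and $Z_0,\dots,Z_k$ are all positive.

\section{The Algorithm}

\subsection{Notions of Volume and Projection}

Let $d(u,H)$ be the distance from a vector $u$ to a subspace $H$.
For a finite family $U$ of vectors, let $\Gamma(U)$ be the determinant of its Gram matrix, with $\Gamma(\emptyset)=1$.
Thus $G(S)$ is the value of $\Gamma$ on the rows of $V_S$.
We need two textbook facts, whose proofs are recalled in Section~\ref{proof:gram}.

\begin{lemma}[Gram Determinants]\label{lem:gram}
\leavevmode
\begin{enumerate}
\item[(a)] Appending a vector $u$ to a family $U$ gives $\Gamma(U,u)=\Gamma(U)\,d(u,\spn\,U)^2\le\Gamma(U)\,\norm{u}^2$.
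\item[(b)] In any real matrix, the sum of $\Gamma$ over all choices of $r$ rows equals the sum of $\Gamma$ over all choices of $r$ columns.
\end{enumerate}
\end{lemma}

\subsection{The Sample and Project Algorithm}

\begin{algorithm}[H]
\caption{Sample and Project \cite{CKS18}}\label{alg}
\begin{algorithmic}[1]
\State Start with $S=\emptyset$ and $w_x=v_x$ for every $x\in X$
\While{$|S|<k$}
\State Choose a part $X_i$ with $|S\cap X_i|<k_i$ \label{line:choose}
\State Draw $y\in X_i$ with probability proportional to $\norm{w_y}^2$, and add it to $S$
\State With $u:=w_y$, replace every $w_x$ by $w_x-\inangle{w_x,u}\,u/\norm{u}^2$ \label{line:project}
\EndWhile
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\noindent
Line~\ref{line:project} is a Gram--Schmidt step, so every round begins with
\[
\norm{w_x}=d(v_x,H)\quad\text{for all }x\in X,\qquad\text{where } H=\spn\{v_y:y\in S\}.
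\]
The choice in line~\ref{line:choose} may depend in any way on the earlier draws and on independent random coins.

\subsection{Provable Guarantees}\label{sec:guarantee}

Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $V^\top V$, and let $\sigma_{i,1}^2\ge\dots\ge\sigma_{i,n}^2$ be those of $V_{X_i}^\top V_{X_i}$.
Their nonnegative square roots are the singular values of $V$ and of $V_{X_i}$.

\begin{definition}[$\beta$-balance \cite{CKS18}]
For $\beta\ge1$, the partition is $\beta$-balanced if $\sigma_t\le\beta\,\sigma_{i,t}$ for all $1\le i\le p$ and $1\le t\le n$.
\end{definition}

\begin{theorem}[Approximation Guarantee \cite{CKS18}]\label{thm:main}
Suppose that the partition is $\beta$-balanced, and let $\eta_k:=k_1!\cdots k_p!$.
Then Algorithm~\ref{alg} is well defined and returns a member of $\cB$.
The probability $\tilde q(S)$ that it returns a given $S\in\cB$ satisfies
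\[
\tilde q(S)\;\le\;\eta_k\,\beta^{2k}\,\frac{G(S)}{Z_k}\;\le\;\eta_k\,\beta^{2k}\,q^\star_S .
\]
\end{theorem}

\noindent
The proof rests on one inequality, which we prove in Section~\ref{proof:growth}.

\begin{lemma}[Volume Growth]\label{lem:growth}
If the partition is $\beta$-balanced, then for every part $X_i$ and every subspace $H\subseteq\R^n$ of dimension $j<k$,
\[
Z_{j+1}\;\le\;\beta^2\,Z_j\sum_{x\in X_i}d(v_x,H)^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By conditioning on the coins, we may assume that the earlier draws determine the choice of part.
Suppose that the first $j<k$ rounds have produced a set $A$ of $j$ linearly independent vectors with span $H$, and that $X_i$ is chosen next.
Since $Z_{j+1}>0$, Lemma~\ref{lem:growth} shows that $X_i$ has positive total weight.
So the draw is well defined and yields a vector outside $H$, which preserves independence.
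By Lemmas~\ref{lem:gram}(a) and~\ref{lem:growth}, an element $y\in X_i\setminus A$ is drawn with probability
\[
\frac{d(v_y,H)^2}{\sum_{x\in X_i}d(v_x,H)^2}\;\le\;\beta^2\cdot\frac{G(A\cup\{y\})/Z_{j+1}}{G(A)/Z_j}.
\]
After $k$ rounds there are $k$ distinct elements and no quota is exceeded, so the output lies in $\cB$.
The displayed bounds telescope, and $G(\emptyset)=Z_0=1$.
Hence each run with output $S$ has probability at most $\beta^{2k}G(S)/Z_k$.

Such a run is determined by the orders in which it lists $S\cap X_1,\dots,S\cap X_p$: the draws so far name the next part, and the order on that part names the next element.
So there are at most $\eta_k$ such runs, which proves the first inequality.
The second holds because $Z_k\ge\sum_{T\in\cB}G(T)$.
\end{proof}

\subsection{Comparison with the Earlier Proof}\label{sec:comparison}

Let $D_j$ be the total weight of the chosen part in round $j$.
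The proof in \cite{CKS18} first shows by a rank argument that no $D_j$ vanishes (Lemma 3.4 there).
It then establishes the chain
\[
\beta^{2k}\prod_{j=1}^kD_j\;\ge\;\prod_{j=1}^k\sum_{t\ge j}\sigma_t^2\;\ge\sum_{t_1<\dots<t_k}\sigma_{t_1}^2\cdots\sigma_{t_k}^2\;=\;Z_k .
\]
The first step uses balance and the Eckart--Young theorem, which is quoted without proof (Lemma 3.5 there).
The second expands a $k$-fold product.
The third compares two expressions for a characteristic polynomial (Lemma 3.3 there).

Neither of the two middle quantities occurs in our proof.
The only identity for $Z_k$ that we need is Lemma~\ref{lem:gram}(b), which involves no eigenvalues.
We never optimize over subspaces, so we need neither Eckart--Young nor a substitute such as interlacing or majorization.
The only geometric inequality we use is $d(u,\spn\,U)\le\norm{u}$.
The positivity of $D_j$ follows from Lemma~\ref{lem:growth} and needs no argument of its own.
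Finally, the proof in \cite{CKS18} is written for a fixed order of the parts, while the count above also covers adaptive orders.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gram}}\label{proof:gram}

\begin{proof}
(a) Subtract from $u$ its orthogonal projection onto $\spn\,U$.
This changes the Gram matrix by row and column operations that preserve the determinant.
The new matrix is block diagonal, and its blocks are the Gram matrix of $U$ and the number $d(u,\spn\,U)^2\le\norm{u}^2$.

(b) The Cauchy--Binet formula says that, for a matrix $M$ with $r$ rows, $\det(MM^\top)$ is the sum of the squares of the $r\times r$ minors of $M$.
So both sums in the statement equal the sum of the squares of all $r\times r$ minors of the given matrix.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{proof:growth}

\begin{proof}
Let $Q$ be the orthogonal matrix that sends the $t$-th right singular vector of $V_{X_i}$ to the $t$-th right singular vector of $V$, for $t=1,\dots,n$.
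If $u\in\R^n$ has coordinates $\alpha_t$ in the first of these two orthonormal bases, then balance gives
\begin{equation}\label{eq:rotate}
\norm{VQu}^2=\sum_t\sigma_t^2\alpha_t^2\;\le\;\beta^2\sum_t\sigma_{i,t}^2\alpha_t^2=\beta^2\norm{V_{X_i}u}^2 .
\end{equation}
Let $B$ be an orthogonal matrix with columns $b_1,\dots,b_n$, the first $j$ of which span $H$.
Put $C:=VQB$, with columns $c_t=VQb_t$, and write $c_J:=(c_t)_{t\in J}$ for $J\subseteq\{1,\dots,n\}$.
Since $CC^\top=VV^\top$, the rows of $C$ have the same Gram determinants as the rows of $V$.
Lemma~\ref{lem:gram}(b) therefore gives $Z_r=\sum_{|J|=r}\Gamma(c_J)$ for every $r$.

The largest of any $j+1$ distinct column indices exceeds $j$.
Splitting off that column by Lemma~\ref{lem:gram}(a), and then applying \eqref{eq:rotate} with $u=b_t$, we obtain
\[
Z_{j+1}\;\le\;\sum_{|J|=j}\Gamma(c_J)\sum_{t>j}\norm{c_t}^2
\;\le\;\beta^2Z_j\sum_{x\in X_i}\sum_{t>j}\inangle{v_x,b_t}^2
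\;=\;\beta^2Z_j\sum_{x\in X_i}d(v_x,H)^2 .\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

We have derived the guarantee for Sample and Project from a pigeonhole argument on the columns of the data matrix.
Singular values enter only in \eqref{eq:rotate}.
If $V^\top V\preceq\beta^2\,V_{X_i}^\top V_{X_i}$ for every $i$, then the outer inequality in \eqref{eq:rotate} holds with $Q=I$, and the proof uses no spectral theory.
This includes the case $p=1$, $\beta=1$, which is the bound of \cite{DV06}.

Like the original proof, ours finishes by replacing $Z_k$ with the smaller sum over $\cB$.
This discards a factor equal to the probability that an unconstrained DPP sample of size $k$ meets the quotas.
It would be interesting to find a round-by-round comparison with the constrained normalizing constants, since that might give guarantees under a weaker hypothesis than balance.

\end{document}
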